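# ON A DICHOTOMY FOR JUMP-PRESERVING LOCAL CONSTANT M-SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local constant M-smoother (LCM) is commonly held to lose its jump-preserving property once the noise exceeds the jump, and Lin, Chang, and Chu (2006) bin the data for this reason. We show that, if the kernel acting on the responses may be chosen freely, the noise level affects only constants. For a bounded regression function and independent, identically distributed errors of finite variance, exactly one of two cases occurs. In the first, for every $d>0$, some fixed kernel makes the unbinned LCM root-$N$ consistent next to all jumps of size at least $d$, wherever a fixed majority of the $N$ observations in the window lies on the correct side. In the second, every fixed kernel with two bounded derivatives fails for a dense open set of jump sizes. Neither rescaling the errors nor binning a fixed number of them changes the case. The first case holds for all bounded errors, and whenever the characteristic function $\varphi$ has a finite logarithmic integral. If $|\varphi|$ is monotone, this condition is also necessary. Normal, logistic, and Student errors are in the second case. For them, no function of the window's histogram is root-$N$ consistent uniformly over the values beyond the jump. In the first case, given a lower bound on the jumps, a kernel computed from the data yields integrated square error $O_p(n^{-2/3})$ for piecewise Lipschitz curves, and $O_p(n^{-1/2})$ for piecewise Lipschitz images with $C^2$ edges.

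*Mathematics Subject Classification*: Primary 62G08; Secondary 62G35, 42A65.

*Key words and phrases*: Beurling–Malliavin theorem, Binning, Jump-preserving smoothing, Local constant M-smoother, Mean-shift contamination, Quasi-analyticity.

## 1. Introduction

Next to a jump, a smoothing window contains observations from both sides, and their average estimates neither. The local constant M-smoother (LCM) of Chu, Glad, Godtliebsen, and Marron (1998) takes a peak of the smoothed histogram of these observations instead. It needs no information about the number or the positions of the jumps.

The guarantees for such filters require small noise. Hillebrand and Müller (2007) prove consistency of the LCM at edges and corners when the errors are unimodal and confined to an interval shorter than the jump. Arias-Castro, Salmon, and Willett (2012) show that the related sigma filter matches an oracle when the noise level tends to zero fast enough. At a constant noise level, Arias-Castro and Donoho (2009) find that the running median has the same worst-case rate as a linear filter, and they improve it by a preliminary pass on a fine scale. Lin, Chang, and Chu (2006) observe that the two peaks seen by the LCM merge when the noise exceeds the jump. They separate the peaks by binning and then take the global maximizer.

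These works leave a basic question unanswered: for which errors, and for which jump sizes, can an M-smoother of the original data preserve jumps? This article answers it for every error distribution of finite variance and for fixed smooth kernels. No critical ratio of jump to noise exists. If one kernel preserves the jumps in some interval of sizes, however short, then for every $d>0$ another kernel preserves all jumps of size at least $d$ in a given bounded range, at the parametric rate. What decides the matter is a unique continuation property of the error distribution. Under regularity conditions, the same property decides whether any estimator based on the histogram attains the parametric rate uniformly.

The observations in a window follow the mean-shift contamination model, with a gap between the main level and the shifted ones. Without a gap, Kotekal and Gao (2025) obtain the minimax rate for normal errors, which is logarithmic for a fixed contaminated fraction. Diakonikolas, Iakovidis, Kane, and Liu (2026) characterize the sample complexity for general errors up to a polynomial loss. These results do not determine when a gap restores the parametric rate.

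Several of our tools come from elsewhere. Choosing a kernel so that its expectation has a prescribed shape is the idea of deconvoluting kernels (Stefanski and Carroll 1990). The logarithmic integral is that of Krein's (1945) prediction theorem. Poltoratski (2019) proves that a Frostman measure has exponential type zero or infinity, which is the $L^2$ counterpart of our Lemma 5.2. We need a version for bounded kernels, and prove it from the Beurling–Malliavin theorem and Hörmander's estimate. This version fails without a moment condition.

The model and the estimators are set up in Section 2, and the theorems are stated in Section 3. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Regression Settings and Proposed Estimators

We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\cdots,n, \tag{2.1}$$

where the $x_i$ form the grid $\{1/n_0,\cdots,1\}^\nu$, $n=n_0^\nu$, and $\nu=1$ or $2$. The errors are independent copies of a variable $\epsilon$ with distribution $F$ and characteristic function $\varphi$. The function $m$ takes values in a known bounded interval, which we rescale to $[0,1]$.

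Let $\mathcal L$ be the class of $C^2$ functions $L$ on the real line with

$$\|L\|=\|L'\|_\infty+\|L''\|_\infty<\infty .$$

We call them kernels, but they may change sign. The window at $x$ consists of the design points with $\|x_j-x\|_\infty\le h$. Write its responses as $Y_1,\cdots,Y_N$. The LCM $\hat m_L(x)$ is the smallest global maximizer of the M function

$$S(\xi)=N^{-1}\sum_{j=1}^N L(Y_j-\xi),\qquad \xi\in[0,1]. \tag{2.2}$$

To study a single window, we use the model

$$Y_j=v_j+\epsilon_j,\qquad v_j\in[0,1],\quad j=1,\cdots,N, \tag{2.3}$$

and denote the maximizer by $\hat\theta_L$. The configuration $(v_j)$ has *level* $\theta$, *share* $q$, and *gap* $d$ if $qN$ of its entries equal $\theta$ and all the others satisfy $|v_j-\theta|\ge d$. The entries beyond the jump need not be equal to one another.

For functions $L$ and $\psi$, we always write

$$\Lambda(x)=\mathrm E L(x+\epsilon),\qquad \Psi(x)=\mathrm E\psi(x+\epsilon).$$

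The expectation of $S$ is an average of translates of $\Lambda$. Hence it is $\Lambda$ that needs a narrow peak. Given $d$, let $\beta(L,F)$ be the smallest $\beta\ge0$ such that

$$\Lambda(\theta-\xi)-\Lambda(0)\le-(\xi-\theta)^2+\beta|\xi-\theta|, \tag{2.4}$$

$$\Lambda(\theta-\xi)-\Lambda(0)+\Lambda(v-\xi)-\Lambda(v-\theta)\le2\beta|\xi-\theta| \tag{2.5}$$

for all $\theta,\xi,v\in[0,1]$, where (2.5) is required only when $|v-\theta|\ge d$. This number measures the bias of the LCM near a jump.

When $F$ is unknown, let $\hat F$ be the empirical distribution of the residuals $Y_i-\bar Y(x_i)$, where $\bar Y(x)$ is the mean of the window at $x$. We propose the LCM with any kernel $\hat L\in\mathcal L$ satisfying

$$\beta(\hat L,\hat F)+h\|\hat L\|\le h+\inf_{L\in\mathcal L}\{\beta(L,\hat F)+h\|L\|\}. \tag{2.6}$$

The criterion is convex in $L$. For each $L$ it is continuous in the data, so the infimum may be taken over a countable set and $\hat L$ may be chosen measurably.

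Our results rest on the following notion. Intervals are always understood to have positive length.

**Definition 2.1.** The distribution $F$ is *rough* if, for some bounded continuous $\psi$, the function $\Psi$ vanishes on an interval but not identically. Otherwise $F$ is *quasi-analytic*.

## 3. Theoretical Results

The following assumptions are used where indicated.

(A1) The errors have mean 0 and variance $\sigma^2$, $0<\sigma^2<\infty$.

(A2) The function $|\varphi|$ is nonincreasing on $[0,\infty)$, and $F$ has a positive density $f$. The map $x\mapsto f(\cdot-x)/f$ is differentiable at $0$ in $L^2(F)$, and its norm in $L^3(F)$ is at most $Ce^{Cx^2}$ for some $C$.

(A3) There are Lipschitz functions $m_0,m_1$ and a closed set $\Omega\subset(0,1)^\nu$ such that $m=m_1$ on $\Omega$, $m=m_0$ elsewhere, and $|m_1-m_0|>d$ on $\partial\Omega$, where $0<d<1$. For $\nu=1$, $\Omega$ is a finite union of intervals. For $\nu=2$, it is a region bounded by finitely many disjoint simple closed $C^2$ curves.

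The main theorem requires neither a density nor symmetry.

**Theorem 3.1.** *Suppose that (2.3) and (A1) hold.*

(i) *Let $F$ be rough. For every $d\in(0,1)$ there are a bounded kernel $L\in\mathcal L$ with $\beta(L,F)=0$ and a constant $C$ such that*

$$\mathrm E(\hat\theta_L-\theta)^2\le\frac{C}{N(2q-1)^2} \tag{3.1}$$

*for all $N$ and all configurations with level $\theta$, share $q>1/2$, and gap $d$. This remains true if up to $\sqrt N$ observations are replaced by arbitrary values.*

(ii) *Let $F$ be quasi-analytic. For every $L\in\mathcal L$ there is a dense open set $\mathcal U\subset\mathbb R$ with the following property. Let $\theta\in(0,1)$ and $u\in\mathcal U$. Let each $v_j$ equal $\theta$ or $\theta+u$, and let the share of $\theta$ tend to $q\in(0,1)$ as $N\to\infty$. Then, except for at most one value of $q$, $\hat\theta_L$ is inconsistent for $\theta$. If $\Lambda$ is not constant, so is every choice of local maximizer of $S$.*

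The next theorem identifies the two cases. Put $\hat g(z)=\int g(x)e^{izx}dx$, and let $\mathcal D_r$ be the set of transforms $\hat g$ of complex $C^\infty$ functions supported in $[-r,r]$.

**Theorem 3.2.** *Suppose that (A1) holds.*

(i) *$F$ is rough if and only if, for every $R>0$,*

$$\sup\{|G(i)|:\ G\in\mathcal D_R,\ |\varphi G|\le1\text{ on }\mathbb R\}<\infty. \tag{3.2}$$

*In that case the interval in Definition 2.1 can be made arbitrarily long.*

(ii) *For $c\ne0$ and $k\ge1$, the distribution of $c(\epsilon_1+\cdots+\epsilon_k)$ is rough if and only if $F$ is.*

(iii) *$F$ is rough if*

$$\int_{-\infty}^{\infty}\frac{\log|\varphi(t)|}{1+t^2}\,dt>-\infty. \tag{3.3}$$

*If $|\varphi|$ is nonincreasing on $[0,\infty)$, then (3.3) is also necessary.*

In the quasi-analytic case, the loss of the parametric rate extends to all estimators, including those that know $F$.

**Theorem 3.3.** *Suppose that (2.3) and (A1) hold and that $F$ is quasi-analytic. Fix $p\in(1/2,1)$, $d\in(0,1)$, and $a>0$. Then*

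$$\liminf_{N\to\infty}\ \inf_T\ \sup\ \Pr\{\sqrt N\,|T-\theta|\ge a\}\ge1/2, \tag{3.4}$$

*where $T$ ranges over all estimators and the supremum is over configurations with share at least $p$ and gap $d$, in each of the following situations:*

(i) *$F$ has an absolutely continuous density $f$ with $f'\in L^1$, and the supremum also covers all ways of replacing up to $\sqrt N$ observations;*

(ii) *(A2) holds, and no observations are replaced.*

Thus, under (A1) and (A2), uniformly root-$N$ consistent estimation of the level is possible exactly when (3.3) holds, and an LCM then achieves it. We now return to regression.

**Theorem 3.4.** *Suppose that (2.1), (A1), and (A3) hold, that $F$ is rough, and that $h=n^{-1/(\nu+2)}$. For the kernel $L$ of Theorem 3.1(i) and the kernel $\hat L$ of (2.6),*

$$\mathrm E\int(\hat m_L-m)^2=O(n^{-2/(\nu+2)}),\qquad \int(\hat m_{\hat L}-m)^2=O_p(n^{-2/(\nu+2)}).$$

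**Remark 3.1.** {The role of binning} By Theorem 3.2(ii), bins holding a fixed number of observations leave the case unchanged. For rough errors, binning is not needed for (3.1). For quasi-analytic errors, no fixed kernel works with any fixed bin count. This is consistent with Lin, Chang, and Chu (2006), whose bin counts tend to infinity.

**Remark 3.2.** {Comparison of rates} The rate in Theorem 3.4 is the usual optimal rate for Lipschitz functions without jumps (Stone 1982). For Laplace errors, for instance, linear and median filters attain only $n^{-1/(\nu+1)}$ in the worst case (Arias-Castro and Donoho 2009).

**Remark 3.3.** {Limits of the results} The kernel depends on $d$, and the constant in (3.1) may be very large when $d$ is small relative to $\sigma$. Theorem 3.1(ii) concerns fixed kernels, and does not exclude slow consistency with kernels that depend on $N$. Theorem 3.3 allows the $v_j$ to appear in any order. It therefore limits every filter that sees only the histogram of its window, but not methods that use the positions of the observations. Finally, a global maximizer follows the majority, so we make no claim at corners.

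## 4. Examples

**Example 4.1.** If the support of $F$ is not the whole line, then $F$ is rough. Indeed, take a nonzero continuous $\psi\ge0$ with compact support in the complement. Then $\Psi$ vanishes near 0, while $\int\Psi=\int\psi>0$. So Theorem 3.1(i) covers all bounded errors, whatever the length of their range. It also covers one-sided and lattice errors of finite variance.

**Example 4.2.** Sometimes the kernel is explicit. Let $\Lambda$ be smooth, vanish for $|x|\ge d/2$, and satisfy $\Lambda(x)\le\Lambda(0)-x^2$ on $[-1,1]$. For the Laplace density $e^{-|y|/s}/(2s)$, and for the uniform density on $[-s,s]$, take respectively

$$L=\Lambda-s^2\Lambda'',\qquad L(y)=2s\sum_{k\ge0}\Lambda'\{y-(2k+1)s\}.$$

In both cases $\mathrm EL(x+\epsilon)=\Lambda(x)$, and $\beta(L,F)=0$ for every $s$.

**Example 4.3.** The normal and logistic distributions, and Student's distribution with more than two degrees of freedom, satisfy (A1) and (A2). Their characteristic functions decrease at least exponentially, so they are quasi-analytic. A normal distribution mixed with any positive fraction of a Laplace distribution satisfies (3.3), and is rough.

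**Example 4.4.** Without a moment condition, the intervals in Definition 2.1 can have bounded length. Let

$$f=\sum_{j\ge1}p_jk_jb_j,\qquad p_j=\frac6{\pi^2j^2},\qquad k_j(y)=\sum_{|l|<j}(1-|l|/j)e^{ily},$$

where the $b_j$ are probability densities with $\hat b_j$ supported in $(-1,1)$. Then $f$ is a density, and $\varphi(l)\ge c/(1+|l|)$ at the integers. Every smooth $2\pi$-periodic function is therefore a $\Psi$, and $f$ is rough.

We choose the $b_j$ inductively. The partial sum $f^{[J]}$ of the first $J$ terms has a compactly supported transform. Its functions $\Psi$ are thus entire and bounded on $\mathbb R$, and cannot equal $e^{-x}$ on $[-1,1]$. By the Hahn–Banach theorem, there is $\hat g_J\in\mathcal D_1$ with $\hat g_J(i)=1$ and $\|f^{[J]}*g_J\|_1\le1/J$. Take each $b_j$ so widely spread that a shift by $2\pi$ changes $k_jb_j$ by at most $1/(J\|g_J\|_1)$ in $L^1$, for all $J<j$.

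Then $g=g_J(\cdot+\pi)-g_J(\cdot-\pi)$ satisfies $\|f*g\|_1\le3/J$ and $\hat g(i)=e^\pi-e^{-\pi}$. By Lemma 5.1 below, no nonzero $\Psi$ vanishes on an interval of length $2\pi+2$.

## 5. Proofs

Write $y=\mathrm{Im}\,z$, let $B(t,\rho)$ be the disc with center $t$ and radius $\rho$, and let

$$P[\omega](z)=\frac1\pi\int\frac{|y|\,\omega(s)}{|z-s|^2}\,ds$$

be the Poisson integral. We use four known results.

(F1) (Paley–Wiener theorem and Koosis 1988, Chapter III.) An entire $G$ belongs to $\mathcal D_r$ if and only if $|G(z)|\le C_j(1+|z|)^{-j}e^{r|y|}$ for every $j$. If $G$ has exponential type at most $r$ and is bounded on $\mathbb R$, then $|G(z)|\le e^{r|y|}\sup_{\mathbb R}|G|$ and

$$\log^+|G(z)|\le r|y|+P[\log^+|G|](z). \tag{5.1}$$

A nonzero bounded holomorphic function in the upper half-plane has boundary values whose log-modulus is integrable against $dt/(1+t^2)$.

(F2) (Beurling and Malliavin 1962.) Let $K$ be entire of exponential type with $P[\log^+|K|](i)<\infty$. For every $\eta>0$ there is a nonzero entire $M$ of exponential type at most $\eta$ such that $M$ and $MK$ are bounded on $\mathbb R$.

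(F3) (Hörmander 1990, Theorem 4.4.2.) If $V$ is subharmonic on $\mathbb C$ and $\int|\gamma|^2e^{-V}<\infty$, then $\partial\zeta/\partial\bar z=\gamma$ has a solution with $\int|\zeta|^2e^{-V}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-V}$. The integrals are with respect to area.

(F4) (Levinson 1936.) Let $\omega\ge0$ be nondecreasing with $\int_1^\infty\omega(t)t^{-2}dt=\infty$. If $g\in L^1$ vanishes on an interval and $|\hat g(t)|\le Ce^{-\omega(|t|)}$ on $\mathbb R$, then $g=0$ almost everywhere.

For $G=\hat g$, put $\|G\|_F=\|F*g\|_1$. Then $|\varphi G|\le\|G\|_F$ on $\mathbb R$, and $\int\Psi g=\int\psi\,(F*g)$. The Cauchy–Schwarz inequality and Plancherel's identity give

$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2). \tag{5.2}$$

Under (A1), set $W=|\varphi|+|\varphi'|$.

**Lemma 5.1.** *Let $F$ be any distribution. Suppose that $\psi$ is bounded and continuous, and that $\Psi$ vanishes on an interval of length $2r$ but not identically. Then for every $\eta>0$ there is $M\in\mathcal D_\eta$ with $M(i)\ne0$ such that*

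$$|M|\,(|G|+|G'|)\le\|G\|_F\quad\text{on }\mathbb R,\quad\text{for all }G\in\mathcal D_r. \tag{5.3}$$

*In particular, $|G(i)|\le C\|G\|_F$ for all $G\in\mathcal D_r$.*

*Proof.* The last assertion follows from (5.3) and (F1), applied to $MG$. A zero of $M$ at $i$ can be divided out, since $|t-i|\ge1$ on $\mathbb R$. So it suffices to find a nonzero $M$. After a translation, and a reflection if necessary, $\Psi$ vanishes on $[-r,r]$ but not on all of $(0,\infty)$.

*Step 1.* We use the Carleman transform, as in the theory of mean periodic functions (Kahane 1959). The function $H(z)=\int_0^\infty\Psi(x)e^{izx}dx$ is nonzero, bounded, and holomorphic for $y>1/2$. Hence

$$\omega(t)=\log^+\{\|\psi\|_\infty/|H(-t+i)|\}$$

satisfies $P[\omega](i)<\infty$. For $y=1$, put $e_z(x)=e^{izx}I_{(0,\infty)}(x)$, so that $\|e_z\|_1=1$. If $G=\hat g\in\mathcal D_r$, then $g*e_z$ vanishes for $x<-r$ and equals $G(-z)e^{izx}$ for $x>r$. Therefore

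$$G(-z)H(z)=\int\Psi\,(g*e_z)=\int\psi\,(F*g*e_z).$$

It follows that

$$|G(t-i)|\le e^{\omega(t)}\|G\|_F,\qquad t\in\mathbb R. \tag{5.4}$$

*Step 2.* Give $\mathcal D_r$ the inner product norm $\|G\|_\omega^2=P[|G|^2e^{-2\omega}](i)$, and let $\|G\|_\omega\le1$. For $y>0$, the Poisson kernel at $z$ is at most $4|z+i|^2/y$ times that at $i$. Also $\log^+|G|\le\omega+\frac12\log(1+|G|^2e^{-2\omega})$. For real $t$ and $\rho\ge1$, Jensen's inequality then gives

$$P[\log^+|G|](t+i\rho)\le P[\omega](t+i\rho)+\log\{C(|t|+\rho)\}.$$

The area integral of $|y|/|z-s|^2$ over $B(t,2\rho)$ is at most $C\rho^3/\{(t-s)^2+\rho^2\}$. Since $\log^+|G|$ is subharmonic, averaging (5.1) over discs of radius $\rho$ yields

$$\sup_{B(t,\rho)}\log^+|G|\le C\{\rho+P[\omega](t+i\rho)+\log(1+|t|)\}. \tag{5.5}$$

Taking $t=0$ and using $P[\omega](i\rho)\le\rho P[\omega](i)$, we obtain $|G(z)|+|G'(z)|\le Ce^{C|z|}$, uniformly in $G$.

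*Step 3.* Let $(G_j)$ be an orthonormal sequence with dense span in $\mathcal D_r$. The sums $\sum_j|G_j(z)|^2$ and $\sum_j|G_j'(z)|^2$ are the squared norms of the functionals $G\mapsto G(z)$ and $G\mapsto G'(z)$. By Step 2, the series

$$K(z)=\sum_j\left\{G_j(z+i)\overline{G_j(\bar z+i)}+G_j'(z+i)\overline{G_j'(\bar z+i)}\right\}$$

converges, and its partial sums are bounded by $Ce^{C|z|}$. Thus $K$ is entire of exponential type. By (5.5) with $\rho=2$ and Cauchy's estimate,

$$\log^+K(t)\le C\{1+P[\omega](t+2i)+\log(1+|t|)\}.$$

The right side has a finite Poisson integral at $i$, because $P[\omega](3i)<\infty$.

If $\|G\|_F\le1$, then $\|G(\cdot-i)\|_\omega\le1$ by (5.4). Hence $|G|^2+|G'|^2\le K$ on $\mathbb R$. By (F2), there is a nonzero $M_0$ of type at most $\eta/2$ with $M_0$ and $M_0\sqrt K$ bounded on $\mathbb R$. Multiplying $M_0$ by a sufficiently small nonzero element of $\mathcal D_{\eta/2}$ gives $M$. ∎

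The next lemma passes from one short interval to intervals of any length. It approximates a high root of a function of large type by an entire function of small type, to which (5.3) applies.

**Lemma 5.2.** *Suppose that (A1) holds and $F$ is rough. For all $R>0$ and $k\ge1$, the values $|G(i)|$ are bounded over the $G\in\mathcal D_R$ with $|\varphi|^k|G|\le1$ on $\mathbb R$.*

*Proof.* Fix $r$ as in Lemma 5.1, a function $M\in\mathcal D_{r/16}$ given by that lemma, and a number $\ell\ge\max(4k,2R/r)$. Constants $C$ below do not depend on $G$. Put

$$U=P[\log^+|G|](i),\qquad V(z)=\ell^{-1}\{R|y|+P[\log^+|G|](z)\}.$$

By (5.1), it suffices to bound $U$. The function $V$ extends continuously to $\mathbb C$ and is harmonic off $\mathbb R$. It majorizes the subharmonic function $\ell^{-1}\log^+|G|$, with equality on $\mathbb R$. Hence $V$ is subharmonic.

*Step 1.* On $B(i,1/2)$ write $V=\mathrm{Re}\,\lambda$ with $\lambda$ holomorphic. Let $\chi$ be a fixed smooth function supported in this disc and equal to 1 near $i$. Apply (F3) with the weight $2V+2\log|z-i|$ and with $\gamma=e^\lambda\partial\chi/\partial\bar z$. The weighted integral of $|\gamma|^2$ is an absolute constant. The solution $\zeta$ is holomorphic near $i$, and the singular weight forces $\zeta(i)=0$. So $\Phi=\chi e^\lambda-\zeta$ is entire, and

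$$|\Phi(i)|\ge e^{U/\ell},\qquad \int|\Phi|^2e^{-2V}(1+|z|^2)^{-3}\le C. \tag{5.6}$$

Since $V-r|y|/2$ is bounded above, the mean value inequality gives $\Phi(z)=O\{(1+|z|)^3e^{r|y|/2}\}$. Therefore $\Phi M^8\in\mathcal D_r$.

*Step 2.* We claim that, whenever $t$ is real and $w=W(t)>0$,

$$|\Phi(t)|+|\Phi'(t)|\le C(1+|t|)^9(1+U)^3w^{-6}. \tag{5.7}$$

Let $A=\max(1,\sigma^2)$, which bounds $|\varphi|$, $|\varphi'|$, and $|\varphi''|$. Let $J$ be the closed interval with center $t$ and radius $w/(4A)\le1/2$. There is $s_0\in J$ such that

$$|\varphi(s)|\ge(w/4)|s-s_0|,\qquad s\in J. \tag{5.8}$$

Indeed, if $|\varphi(t)|\ge w/2$, then $|\varphi|\ge w/4$ on $J$ and $s_0=t$ works. Otherwise $|\varphi'(t)|\ge w/2$. Then, for some $c_0$ with $|c_0|=1$, the function $\mathrm{Re}(c_0\varphi)$ has derivative at least $w/4$ on $J$. In this case take $s_0$ to minimize its absolute value.

Put $\rho=w^2/\{16A^2(1+t^2)(1+U)\}$, so that $\rho\le w/(8A)$, and let $z\in B(t,\rho)$. For $s\notin J$ we have $(1+s^2)/|z-s|^2\le C(1+t^2)/w^2$. The complement of $J$ thus contributes at most $C\rho(1+t^2)U/w^2\le C$ to $P[\log^+|G|](z)$. On $J$, (5.8) gives

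$$\log^+|G(s)|\le k\log^+(4/w)+k\log\left|\frac{s-s_0+i}{s-s_0}\right|.$$

The Poisson integral of the last logarithm is at most $\log(1+1/|y|)$. Since $2k/\ell\le1/2$, we obtain $e^{2V(z)}\le C(w|y|)^{-1/2}$, and hence

$$\int_{B(t,\rho)}e^{2V}\le Cw^{-1/2}\rho^{3/2}\le C.$$

By (5.6) and the Cauchy–Schwarz inequality, $\int_{B(t,\rho)}|\Phi|\le C(1+|t|)^3$. Cauchy's estimates bound $|\Phi(t)|+|\Phi'(t)|$ by $C\rho^{-3}$ times this integral. This proves (5.7).

*Step 3.* Let $\Gamma=\Phi M^8$ and $X=\|\Gamma\|_F<\infty$. By (5.2),

$$X\le\sup_t\ C_1(1+|t|)W(t)\{|\Gamma(t)|+|\Gamma'(t)|\}.$$

At points where $C_1(1+|t|)W(t)\le|M(t)|/2$, the expression under the supremum is at most $X/2$, by (5.3). At all other points, $W(t)>0$ and $|M(t)|/W(t)\le2C_1(1+|t|)$. There we use (5.7) and $|\Gamma|+|\Gamma'|\le C|M|^7(|\Phi|+|\Phi'|)$ to bound the expression by

$$C(1+|t|)^{16}|M(t)|(1+U)^3\le C(1+U)^3.$$

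Hence $X\le C(1+U)^3$. The last assertion of Lemma 5.1 and (5.6) now give

$$|M(i)|^8e^{U/\ell}\le|\Gamma(i)|\le C(1+U)^3.$$

Since $M(i)\ne0$, $U$ is bounded. ∎

**Lemma 5.3.** *Suppose that (A1) holds, that $|\varphi|$ is nonincreasing on $[0,\infty)$, and that (3.3) fails. Let $\psi$ be bounded and continuous, or let (A2) hold and $\psi\in L^2(F)$. If $\Psi$ vanishes on an interval, then it vanishes identically.*

*Proof.* Taylor's formula and monotonicity give $|\varphi'(s)|\le2|\varphi(s)|/\eta+\sigma^2\eta/2$ for every $\eta>0$. Hence $W\le C|\varphi|^{1/2}$. Put $\kappa_t(x)=e^{-\alpha x^2+itx}$ with a fixed $\alpha>0$, taken larger than the constant of (A2) in the second case. The transform of $F*\kappa_t$ is $\varphi(s)\hat\kappa_0(s+t)$. Splitting the integrals in (5.2) at $|s|=|t|/2$, we get

$$\|F*\kappa_t\|_1\le Ce^{-\omega(|t|)},\qquad \omega(t)=\min\{t,\,-\tfrac12\log|\varphi(t/2)|\}.$$

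The function $\omega$ is nondecreasing, and $\int_1^\infty\omega(t)t^{-2}dt=\infty$. Indeed, if $\omega(t)=t$ for arbitrarily large $t$, each corresponding interval $[t,2t]$ contributes at least $1/2$. Otherwise $\varphi$ has no zeros, and the divergence is the failure of (3.3).

The transform of $\Psi\kappa_0$ at $t$ is $\int\psi\,(F*\kappa_t)$. For bounded $\psi$, (F4) completes the proof. In the second case, use Hölder's inequality

$$\|g/f\|_{L^2(F)}\le\|g\|_1^{1/4}\,\|g/f\|_{L^3(F)}^{3/4}.$$

With (A2), it shows that $\Psi$ is continuous and $\Psi\kappa_0\in L^1$. Minkowski's inequality bounds $\|(F*\kappa_t)/f\|_{L^3(F)}$ uniformly in $t$. So the transform of $\Psi\kappa_0$ is $O(e^{-\omega(|t|)/4})$, and (F4) applies again. ∎

**Proof of Theorem 3.2.** (i) Roughness implies (3.2) by Lemma 5.2. Conversely, (3.2) gives $|G(i)|\le C\|G\|_F$ on $\mathcal D_R$. By the Hahn–Banach theorem, some bounded Borel $\psi$ has $\Psi(x)=e^{-x}$ almost everywhere on $[-R,R]$. Take its real part and convolve with a smooth density supported in $[-1,1]$. The new $\psi$ and $\psi'$ are bounded and continuous, and $\Psi(x)=ce^{-x}$ for $|x|\le R-1$, with $c>0$. The expectation $\Psi+\Psi'$ associated with $\psi+\psi'$ vanishes on this interval. It does not vanish identically, because $\Psi$ is bounded. As $R$ is arbitrary, (i) follows.

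(ii) Definition 2.1 is invariant under scaling. If $F$ is rough, Lemma 5.2 verifies (3.2) for $\varphi^k$, so the sum has a rough distribution. Conversely, if $\psi$ works for the sum, then $\mathrm E\psi(\cdot+\epsilon_2+\cdots+\epsilon_k)$ works for $F$.

(iii) If $|\varphi G|\le1$, then $\log^+|G(i)|\le R+P[-\log|\varphi|](i)$ by (5.1). Thus (3.3) implies (3.2). The necessity is Lemma 5.3. ∎

We turn to the statistical arguments. For distributions $Q$ and $Q'$, let

$$D(Q,Q')=\sup\left\{\left|\int\psi\,d(Q-Q')\right|:\ \psi\in C^1,\ \|\psi\|_\infty+\|\psi'\|_\infty\le1\right\}.$$

Replacing $F$ by another distribution $\tilde F$ with a finite mean changes $\Lambda'$ by at most $\|L\|D(F,\tilde F)$. Therefore

$$|\beta(L,F)-\beta(L,\tilde F)|\le\|L\|D(F,\tilde F). \tag{5.9}$$

**Lemma 5.4.** *Assume (A1). Let $(v_j)$ be a configuration and put $Q^\circ=N^{-1}\sum_jF(\cdot-v_j)$.*

(i) *The empirical distribution $Q$ of the $v_j+\epsilon_j$ satisfies $\mathrm ED(Q,Q^\circ)^2\le C/N$, where $C$ depends only on $\sigma$.*

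(ii) *Let $(v_j)$ have level $\theta$, share $q>1/2$, and gap $d$. For every $L\in\mathcal L$ and any data with empirical distribution $Q$,*

$$(2q-1)|\hat\theta_L-\theta|\le\beta(L,F)+\|L\|D(Q,Q^\circ). \tag{5.10}$$

*Proof.* (i) On $[l,l+1)$ write $\psi(x)=\psi(l)+\int_l^x\psi'$. With $\mu=Q-Q^\circ$, this gives

$$D(Q,Q^\circ)\le\sum_{l\in\mathbb Z}\left\{|\mu[l,l+1)|+\int_l^{l+1}|\mu(t,l+1)|\,dt\right\}.$$

Since $\mathrm E\mu(I)^2\le Q^\circ(I)/N$ for each interval $I$, the $L^2$ norm of the right side is at most $2N^{-1/2}\sum_lQ^\circ[l,l+1)^{1/2}$. This series is bounded by the Cauchy–Schwarz inequality, because $Q^\circ$ has second moment at most $1+\sigma^2$.

(ii) Put $s(\xi)=N^{-1}\sum_j\Lambda(v_j-\xi)$. Add $2q-1$ times (2.4) to $1-q$ times the average of (2.5) over the $v_j\ne\theta$. The result is

$$s(\xi)-s(\theta)\le-(2q-1)(\xi-\theta)^2+\beta(L,F)|\xi-\theta|.$$

Moreover $|S'-s'|\le\|L\|D(Q,Q^\circ)$. Now $S(\hat\theta_L)\ge S(\theta)$ gives (5.10). ∎

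**Proof of Theorem 3.1.** (i) By Theorem 3.2(i), Lemma 5.1 applies with $r=2$. Take $\eta=d/8$ and set

$$\Lambda_0(x)=\int|M(t)|^2\cos(tx)\,dt.$$

On $\mathbb R$, $|M|^2$ agrees with an element of $\mathcal D_{2\eta}$. So $\Lambda_0$ is real, smooth, nonzero, and supported in $[-d/4,d/4]$. For real smooth $g$ supported in $[-2,2]$, (5.3) gives

$$\left|\int\Lambda_0g\right|\le\int|M|^2|\hat g|\le\|M\|_1\|F*g\|_1.$$

By the Hahn–Banach theorem, some bounded real Borel $\psi$ has $\Psi=\Lambda_0$ almost everywhere on $[-2,2]$. Define

$$L(x)=A\int\psi(x+s)\Lambda_0(s)\,ds,$$

with $A>0$ to be chosen. This function and all its derivatives are bounded. For $|x|\le1$ we have $\Lambda(x)=A\int\Lambda_0(x+s)\Lambda_0(s)ds$. Hence $\Lambda(x)=0$ for $d/2\le|x|\le1$, and for large $A$,

$$\Lambda(0)-\Lambda(x)=\frac A2\int\{\Lambda_0(x+s)-\Lambda_0(s)\}^2ds\ge x^2,\qquad|x|\le1.$$

This is (2.4) with $\beta=0$. In (2.5), $\Lambda(v-\theta)=0$. One of $\Lambda(\theta-\xi)$ and $\Lambda(v-\xi)$ also vanishes, and the other is at most $\Lambda(0)$. Thus $\beta(L,F)=0$, and Lemma 5.4 gives (3.1). Replacing $\sqrt N$ observations adds at most $2/\sqrt N$ to $D(Q,Q^\circ)$.

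(ii) Suppose first that $\Lambda$ is not constant. Definition 2.1, applied to $\psi=L'$, shows that the open set $\mathcal U=\{u\ne0:\Lambda'(u)\ne0\}$ is dense. By Lemma 5.4(i),

$$S'(\xi)\to-q\Lambda'(\theta-\xi)-(1-q)\Lambda'(\theta+u-\xi)$$

uniformly in probability. For $u\in\mathcal U$, the limit vanishes at $\xi=\theta$ for at most one $q$. For any other $q$, with probability tending to 1, $S'$ has no zero in a fixed neighborhood of $\theta$.

If $\Lambda$ is constant, take $\mathcal U=\mathbb R\setminus\{0\}$. Lemma 5.4(i) gives $\sup|S'|=O_p(N^{-1/2})$. If $\hat\theta_L$ were consistent, we would have $\sqrt N\{S(\xi)-S(\theta)\}\le o_p(1)$ for each $\xi\in[0,1]$. The left side is a normalized sum of independent, bounded, centered variables of two kinds. By the central limit theorem, both kinds must have variance zero. Then $S$ is almost surely constant on $[0,1]$, so $\hat\theta_L=0\ne\theta$. This is a contradiction. ∎

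**Proof of Theorem 3.3.** Let $\mathcal X=L^1$ in case (i) and $\mathcal X=L^2(dx/f)$ in case (ii). In both cases $\|\cdot\|_1\le\|\cdot\|_{\mathcal X}$ and $\|f\|_{\mathcal X}=1$. Put $f_x=f(\cdot-x)$ and $I=[(1+d)/2,1]$.

A continuous linear functional on $\mathcal X$ is given by a bounded $\psi$ in case (i), and by some $\psi\in L^2(F)$ in case (ii). If it annihilates $f_x$ for all $x\in I$, then $\Psi\equiv0$. In case (i), this follows from Definition 2.1 after mollifying $\psi$, since $\Psi$ is continuous. In case (ii), it follows from Theorem 3.2(iii) and Lemma 5.3. So the closed span of $\{f_x:x\in I\}$ contains every $f_x$, and hence the derivative of $x\mapsto f_x$ at 0.

Fix $\eta>0$. By the above, there is a finitely supported signed measure $\mu$ on $I$ such that

$$\|f_\tau-f-\tau\mu*f\|_{\mathcal X}\le\eta\tau$$

for all small $\tau>0$. Integration shows that $|\mu(I)|\le\eta$. Take $\tau=2a/\sqrt N$ and write $\mu=\mu_+-\mu_-$. With $\delta_x$ the unit mass at $x$, define the probability measures

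$$\pi_0=\frac{\{1-\tau\mu(I)\}\delta_0+\tau\mu_+}{1+\tau\mu_-(I)},\qquad \pi_1=\frac{\delta_\tau+\tau\mu_-}{1+\tau\mu_-(I)}.$$

They satisfy $\|\pi_1*f-\pi_0*f\|_{\mathcal X}\le2\eta\tau$. Draw the $v_j$ independently from $\pi_0$, or from $\pi_1$. With probability tending to 1, the configuration has gap $d$, share at least $p$, and level $0$ or $\tau$, respectively.

In case (i), couple the two samples coordinatewise so that the expected number of disagreements is at most $2\eta a\sqrt N$. With probability at least $1-2\eta a$, the second sample can then be turned into the first by at most $\sqrt N$ replacements.

In case (ii), $\pi_0*f\ge f/2$ for large $N$. The chi-square divergence between single observations is therefore at most $32\eta^2a^2/N$, and that between the samples is at most $\exp(32\eta^2a^2)-1$.

In both cases the total variation distance between the observed samples is at most some $c(\eta)$ that tends to 0 with $\eta$. Every $T$ is at distance at least $\tau/2$ from $0$ or from $\tau$. So the supremum in (3.4) is at least $\{1-c(\eta)\}/2-o(1)$, uniformly in $T$. Let $\eta\to0$. ∎

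**Proof of Theorem 3.4.** Every window contains between $ch^{-2}$ and $Ch^{-2}$ points, and $1/n_0\le h^2$. Fix $x$. Put $v_j=m(x)$ for the points of its window on the same side of $\partial\Omega$ as $x$, and $v_j=m(x_j)$ for the others. For small $h$, this configuration has gap $d$, and $|v_j-m(x_j)|\le Ch$. Let $q(x)$ be its share, and let $D_x=D(Q,Q^\circ)$ with $Q$ the empirical distribution of the window. Lemma 5.4(i) gives $\mathrm ED_x^2\le Ch^2$, uniformly in $x$.

Let $s(x)$ be the distance from $x$ to $\partial\Omega$. If $s(x)>2h$, then $q(x)=1$. Otherwise, the side containing $x$ includes an open ball of fixed radius that touches $\partial\Omega$ at the point nearest to $x$. Within the window, this ball differs from its tangent half-space by a set of volume $O(h^{\nu+1})$. The half-space fills a fraction at least $1/2+c\min\{1,s(x)/h\}$ of the window. For a convex set, counting grid points instead of volume changes the fraction by $O\{1/(n_0h)\}=O(h)$. Hence

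$$2q(x)-1\ge c\min\{1,s(x)/h\}\qquad\text{whenever }s(x)\ge C_2h^2.$$

The set $\{s(x)\le t\}$ has volume at most $Ct$. Thus the excluded points contribute $O(h^2)$ to the integrated square error, and summing over dyadic values of $s(x)$ gives

$$\int_{\{s(x)\ge C_2h^2\}}\{2q(x)-1\}^{-2}dx=O(1). \tag{5.11}$$

For the kernel $L$, the assertion follows from (5.10), (5.11), and $\beta(L,F)=0$.

For $\hat L$, let $F_n$ be the empirical distribution of the errors. Then

$$D(\hat F,F)\le D(F_n,F)+n^{-1}\sum_i|\bar Y(x_i)-m(x_i)|.$$

The first term has expectation $O(n^{-1/2})$. Each $\bar Y(x_i)$ has standard deviation $O(h)$. Its bias is $O(h)$, except at a fraction $O(h)$ of the design points, where it is at most 1. Therefore $\mathrm ED(\hat F,F)=O(h)$.

Fix $a>0$ and consider the event $D(\hat F,F)\le ah$. Comparing $\hat L$ with $L$ in (2.6), and using (5.9), we get

$$\beta(\hat L,\hat F)+h\|\hat L\|\le h+(a+1)h\|L\|.$$

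So $\|\hat L\|\le C_a$ and, by (5.9) again, $\beta(\hat L,F)\le C_ah$. Inequality (5.10) is deterministic, so it applies to $\hat L$. On this event it bounds $\{2q(x)-1\}|\hat m_{\hat L}(x)-m(x)|$ by $C_a(h+D_x)$. By (5.11), the integrated square error restricted to the event has expectation $O(h^2)$. The complement has probability at most $C/a$, and $a$ is arbitrary. ∎
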